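# Weighted Borda Dueling Bandits Without Aligned Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a weighted Borda criterion, an arm of a $K$-armed dueling bandit is scored by its chance of beating an opponent drawn from a *reference weight*. Suk and Agarwal (2024) bound the dynamic regret when this weight is hidden, provided that it changes only at significant changes of the winner. We ask what happens when the weight and the winner change on separate schedules. Under the general identifiability condition, with $S$ winner phases and $M$ weight phases, we show that the minimax regret is

$$\tilde\Theta\Big(\min\Big\{T,\ \ (KS+K^2M)^{1/3}T^{2/3},\ \ (K^2S)^{1/3}T^{2/3}+\sqrt{MT},\ \ KS^{1/3}T^{2/3}\Big\}\Big).$$

In particular, a fixed hidden weight is paid for only once: for $S\ge K$, one algorithm attains the known-weight rate $(KS)^{1/3}T^{2/3}$ for every weight. In the other direction, the weight can change $K^{4/3}S^{2/3}T^{1/3}$ times at no more cost than $S$ times. A parameter-free algorithm achieves this, even for weights chosen in hindsight. For a fixed winner, we also determine the price of not knowing $M$.

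## 1 Introduction

A dueling bandit learner compares two arms in each round and sees which one is preferred. Suk and Agarwal (2024) introduced the *weighted Borda score*, which evaluates an arm against a distribution $w$ over opponents. The uniform weight gives Borda regret, and a point mass on the winner gives Condorcet regret. More generally, $w$ describes the competition an item faces, which the learner may never observe.

For a known weight, they obtain dynamic regret $\tilde O((KS)^{1/3}T^{2/3})$ over $S$ winner phases. For hidden weights they obtain $\tilde O((K^2S)^{1/3}T^{2/3})$, under the *general identifiability condition* (GIC) that some arm is best against every opponent. Both bounds also hold with finer counts of significant switches.

The second bound requires *aligned* weights, which may change only at significant winner switches. Its matching lower bound draws a new weight in every phase. This leaves the separate roles of the two kinds of change undetermined.

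**Question #1.** *If the winner changes more often than the hidden weight, must the learner pay for the hidden weight again at each winner switch?*

The mix of competitors can also shift many times while the best item stays the same.

**Question #2.** *How much do changes of the hidden weight cost when they outnumber the winner switches?*

Let $\mathcal R(K,S,M,T)$ be the minimax expected regret under GIC with at most $S$ winner phases and at most $M$ weight phases. The following theorem answers both questions.

**Theorem 1.** *For all $K\ge4$ and $1\le S,M\le T$, up to constants and powers of $\log T$,*

$$\mathcal R(K,S,M,T)\asymp\min\Big\{T,\ (KS+K^2M)^{1/3}T^{2/3},\ (K^2S)^{1/3}T^{2/3}+\sqrt{MT},\ KS^{1/3}T^{2/3}\Big\}.\tag{1}$$

It follows from Theorems 2, 4 and 6 below. Each of the three nontrivial terms is attained without knowing $S$, although selecting the smallest requires knowing the regime. Related work and the sources of borrowed techniques are discussed in Appendix E.

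### 1.1 Tabular Summary of Contributions

For $T\ge K^3S$, the rate (1) has five regimes.

| Number of weight phases | Minimax regret | Upper bound |
|---|---|---|
| $M\le S/K$ | $K^{1/3}S^{1/3}T^{2/3}$ | Theorem 6 |
| $S/K\le M\le S$ | $K^{2/3}M^{1/3}T^{2/3}$ | Theorem 6 |
| $S\le M\le K^{4/3}S^{2/3}T^{1/3}$ | $K^{2/3}S^{1/3}T^{2/3}$ | Theorem 4(a) |
| $K^{4/3}S^{2/3}T^{1/3}\le M\le K^2S^{2/3}T^{1/3}$ | $\sqrt{MT}$ | Theorem 4(a) |
| $M\ge K^2S^{2/3}T^{1/3}$ | $KS^{1/3}T^{2/3}$ | Theorem 4(b) |

The hidden-weight rate of Suk and Agarwal (2024) corresponds to the point $M=S$.

## 2 Setup – Dueling Bandits with Hidden Weights

Preference matrices $P_1,\dots,P_T\in[0,1]^{K\times K}$, with $P_t(a,j)+P_t(j,a)=1$, are fixed before play. So are weights $\mathbf w=(w_1,\dots,w_T)$ in the probability simplex on $[K]$. At round $t$ the learner picks $(i_t,j_t)$ and observes only $O_t\sim\mathrm{Ber}(P_t(i_t,j_t))$.

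**Condition 1 (GIC).** At each round there is a *winner* $a_t^*$ with $P_t(a_t^*,j)\ge P_t(a,j)$ for all arms $a,j$.

Without this condition, even a constant hidden weight forces linear regret (Suk and Agarwal, 2024, Appendix C).

**Weighted Borda Criterion.** Define

$$b_t(a,w)\doteq\sum_j w^jP_t(a,j),\qquad \delta_t^w(a,c)\doteq b_t(a,w)-b_t(c,w),\qquad \delta_t^w(c)\doteq\delta_t^w(a_t^*,c)\in[0,1].$$

We write $\delta_t^j$ when $w$ is the point mass on $j$. The dynamic regret is

$$\mathrm{Regret}(\mathbf w)\doteq\frac12\sum_{t=1}^T\big(\delta_t^{w_t}(i_t)+\delta_t^{w_t}(j_t)\big).$$

### 2.1 Non-Stationarity Measures

A *winner partition* divides $[T]$ into intervals $\Phi$, called phases, each having an arm $a_\Phi$ that is a winner throughout $\Phi$. Let $S$ be the least size of such a partition. Preferences may change at every round within a phase.

An *approximate winner partition* only requires

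$$\max_j\delta_t^j(a_\Phi)\le\big(K^2/(t-\min\Phi)\big)^{1/3}\qquad\text{for all }t\in\Phi,\ t>\min\Phi.\tag{2}$$

This is the tolerance used by Suk and Agarwal (2024). Let $S_{\rm approx}\le S$ be the least size of such a partition.

The weight phases, or *pieces*, are the maximal intervals $J$ on which $w_t$ is constant. There are at most $M$ of them. Given a partition and an interval $E$, put

$$H(E)\doteq\sum_\Phi|\Phi\cap E|^{2/3},\qquad \Psi(E)\doteq\sum_J|J\cap E|^{1/2}.$$

By concavity, $H([T])\le S^{1/3}T^{2/3}$ for a partition of size $S$, and $\Psi([T])\le\sqrt{MT}$.

**Notation.** The letters $c_0,C$ denote positive absolute constants. The symbol $\lesssim$ hides an absolute constant times a fixed power of $\log T$. For upper bounds we assume $T\ge K\ge4$, since they are trivial when $T<K$.

## 3 Dynamic Regret Lower Bounds

Both results of this section are proved in Appendix A.

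**Theorem 2.** *$\mathcal R(K,S,M,T)$ is at least $c_0$ times the right side of (1).*

The last regime needs more exploration than a stationary problem can afford.

**Theorem 3 (Price of not knowing $M$).** *Suppose an algorithm has expected regret at most $R_0$ on every stationary GIC instance with a constant weight. For every $M\le T$, there is an instance with a fixed winner and at most $M$ pieces on which*

$$\mathbb E[\mathrm{Regret}(\mathbf w)]\ge c_0\min\big\{\sqrt{MT},\ K^{3/2}T/\sqrt{R_0}\big\}.$$

Take $R_0=\tilde O(K^{2/3}T^{2/3})$ and $M=T\ge K^{7/2}$. The regret is then $\tilde\Omega(K^{7/6}T^{2/3})$, which exceeds the minimax rate by a factor $K^{1/6}$.

## 4 Dynamic Regret Upper Bounds

### 4.1 Frequently Changing Weights

Algorithm 1 takes an exploration budget $B$ and, optionally, a weight $\mu$. It is given neither $S$ nor $M$.

**Theorem 4.** *Each of the following holds with probability at least $1-T^{-5}$, simultaneously for all $M$ and all $\mathbf w$ with at most $M$ pieces.*

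*(a) With $B=K^2$ and no $\mu$, Algorithm 1 satisfies*

$$\mathrm{Regret}(\mathbf w)\lesssim (K^2S_{\rm approx})^{1/3}T^{2/3}+\sqrt{MT}.$$

*(b) With $K^2\le B\le K^3$ and uniform $\mu$, it satisfies*

$$\mathrm{Regret}(\mathbf w)\lesssim (BS)^{1/3}T^{2/3}+\min\big\{\sqrt{MT},\ K^{3/2}B^{-1/6}S^{1/3}T^{2/3}\big\}.$$

The term $\sqrt{MT}$ does not involve $K$. Taking $B=K^3$ in (b) gives $KS^{1/3}T^{2/3}$ for arbitrary weights. For $S=1$, part (b) matches Theorem 3 at every budget $B$.

**Remark.** In Theorem 4, $M$ can be replaced by $1+\frac12\sum_{t\ge2}\|w_t-w_{t-1}\|_1$. Coupling consecutive weights maximally writes $\mathbf w$ as the mean of a random point-mass sequence with that expected number of pieces. The claim then follows from linearity of regret and Jensen's inequality.

The simultaneous guarantee also gives a bound in terms of the total variation $V_T\doteq\sum_{t\ge2}\max_{a,j}|P_t(a,j)-P_{t-1}(a,j)|$, with no restriction on the weights.

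**Corollary 5.** *In the setting of Theorem 4(a), with the same probability,*

$$\sup_{\mathbf w}\mathrm{Regret}(\mathbf w)\lesssim(K^2S_{\rm approx}+V_T)^{1/3}T^{2/3}.$$

### 4.2 Rarely Changing Weights

**Theorem 6.** *Let $T\ge K^2M$. Algorithm 2, given $M$ but not $S$, satisfies for every $\mathbf w$ with at most $M$ pieces*

$$\mathbb E[\mathrm{Regret}(\mathbf w)]\lesssim(KS+K^2M)^{1/3}T^{2/3}.$$

For $T<K^2M$ this rate exceeds $T$, so every algorithm attains it.

A constant weight is always aligned. For such a weight and $S\ge K$ significant switches, Theorem 6 improves the bound of Suk and Agarwal (2024) by a factor $K^{1/3}$. Their bound can still be smaller when most winner switches are insignificant.

## 5 Algorithmic Design

Set $\Lambda\doteq\lfloor\log_2T\rfloor+1$, $\lambda\doteq20\ln T$ and $\theta\doteq9\lambda\Lambda$. A *dyadic interval* has the form $[zh,(z+1)h)$, with an integer $z\ge1$ and length $h\in\{1,2,4,\dots,2^{\Lambda-1}\}$. All draws below use fresh randomness.

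**Sharing Rounds.** Three kinds of experiments run on dyadic intervals: audits, surveys and probes. Each round draws one of the $3\Lambda$ *slots* (kind, length) uniformly. At most one experiment of that kind and length is in progress, and only it may use the round. In an unused round, the learner plays $(u_t,u_t)$ for an *incumbent* arm $u_t$ and discards the outcome.

**Audits.** An audit on $I$ has a challenger $a$, a defendant $c$ and a judge $j$. Whenever its slot is drawn, it draws a fair sign $\sigma$. It plays $(a,j)$ if $\sigma=1$ and $(c,j)$ otherwise, and adds $6\Lambda\sigma O_t$ to a total $\hat d_I$. This total is unbiased for $\sum_{t\in I}\delta_t^j(a,c)$. The audit *succeeds* if $\hat d_I>2\theta\sqrt{|I|}$.

**Surveys.** A survey on $W$ has a weight $\mu$ and a rate $\gamma\in[K/|W|,1]$. It marks each round of $W$ with probability $\gamma$. In a marked round in which its slot is drawn, it plays a uniform $i_t$ against $j_t\sim\mu$ and sets

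$$\hat b_t(a)\doteq(3\Lambda K/\gamma)\,O_t\,\mathbf 1\{i_t=a\}.$$

In other rounds $\hat b_t\equiv0$. Thus $\hat b_t(a)$ is unbiased for $b_t(a,\mu)$. The survey's *radius* is $e_W\doteq\theta\sqrt{K|W|/\gamma}$.

A *probe* is a survey that runs in a probe slot. Only Algorithm 2 uses probes.

### 5.1 Base Algorithm – Elimination by Audits

> **Algorithm 1.** Input: a budget $B\ge K$ and, optionally, a weight $\mu$.
>
> 1. **Start an episode.** Number its rounds from $1$; dyadic intervals refer to this numbering. Set the candidate set to $\mathcal A=[K]$. For each length, create an urn with one ball per arm. Draw a uniformly random ordering of the arms. The incumbent is always the first candidate in this ordering.
> 2. **Activate windows.** When a dyadic interval $W=[zh,(z+1)h)$ with $h\ge B$ begins, make it *active* with probability $z^{-2/3}$. Put $\gamma_W\doteq(B/|W|)^{1/3}$. Call a dyadic $I\subseteq W$ *$W$-short* if $|I|\le\gamma_W^{-2}$.
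> 3. **Launch audits.** An active $W$ requests each $W$-short interval, at that interval's start, with probability $\gamma_W$. Run one audit on each interval $I$ that receives a request. Independently draw its defendant uniformly from $\mathcal A$, its judge uniformly from $[K]$, and its challenger from an equal mixture of $\mathrm{Unif}(\mathcal A)$ and a uniform ball of the urn for length $|I|$.
> 4. **Resolve audits.** When an audit on $I$ ends in success, evict its defendant from $\mathcal A$ if still present. Add a ball labelled by its challenger to the urn for length $|I|$. Balls are never removed.
> 5. **Survey, if $\mu$ is given.** Survey each active $W$ with weight $\mu$ and rate $\gamma_W$. At its end, evict each arm $c$ with $\max_a\sum_{t\in W}(\hat b_t(a)-\hat b_t(c))>2e_W$.
> 6. **Restart.** If $\mathcal A$ becomes empty, cancel the running audits and surveys and start a new episode.

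### 5.2 Meta-Algorithm – Learning the Hidden Weight

The meta-algorithm runs Algorithm 1 with the small budget $B=K$. It searches separately for opponents against which the incumbents do poorly, and moves $\mu$ toward them.

> **Algorithm 2.** Input: $M$. Set $m\doteq T/(KM)$ and $x\doteq(1/K,\dots,1/K)$.
>
> 1. Run Algorithm 1 with $B=K$ and $\mu=x/\|x\|_1$.
> 2. **Probe.** For each dyadic $W\subseteq[T]$, in global time, with $K\le|W|\le m$, launch a probe with probability $p_W\doteq(|W|/m)^{2/3}$. Its weight is the point mass on a uniformly drawn arm $j$. Its rate is $(K/|W|)^{1/3}$, so $e_W=\theta K^{1/3}|W|^{2/3}$.
> 3. **Raise alarms.** At the end of $W$, the probe raises an *alarm for $j$* if $\max_a\sum_{t\in W}(\hat b_t(a)-\hat b_t(u_t))>3e_W$. Process alarms one at a time. Accept this alarm unless one for $j$ has already been accepted at the end of a round of $W$.
> 4. **Update.** On acceptance, double $x^j$. Then, while $\|x\|_1>4$, *halve*: replace every $x^i$ by $\max\{x^i/2,1/K\}$. Restart Algorithm 1 with the new $\mu=x/\|x\|_1$. Probes continue through all restarts.

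## 6 Challenges of the Regret Analysis

**Fixed-Weight Eviction Is Not Enough.** The eviction rule of Suk and Agarwal (2024) is designed to remove only arms with regret at least $K^{2/3}(s_2-s_1)^{2/3}$ on some interval $[s_1,s_2]$, for one fixed weight. If the winner's advantage rotates among opponents, inferior arms can stay below this threshold forever.

Appendix A.3 gives such an instance for each $M\le\lfloor K/2\rfloor^3$. Treating these arms like the winner costs order $\min\{T,(K^2M)^{1/3}T^{2/3}\}$. For $M$ of order $K^3$ and $T\ge K^5$, this is a factor $K$ above Theorem 4(a). Audits avoid the loss by staying with one opponent for a whole interval.

**Cubically Many Possible Audits.** There are $K^3$ triples of challenger, defendant and judge, but the budget allows only about $K^2$ audits of the longest length. The urn saves a factor $K$. It holds at most $2K$ balls, so a challenger with $n$ balls is tried with probability at least $n/(4K)$. Its waiting times between successes therefore sum like $K\sum_n1/n$.

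**Keeping Information Across Winner Switches.** A winner switch invalidates what was learned about the arms. It need not invalidate what was learned about the opponents, so Algorithm 2 retains $x$. Each increase of $\|x\|_1$ is charged to the base algorithm's regret under $\mu$, which is of the known-weight order.

## 7 Conclusion and Future Questions

We determined the minimax weighted Borda regret, up to logarithms, for every combination of winner switches and weight changes. Three questions remain:

- Can the whole rate be expressed through a count of significant switches?
- What is the full trade-off for unknown $M$ when $S>1$?
- How does the rate change when weights lie in a known subset of the simplex?

## References

- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- T. Kleine Buening and A. Saha. ANACONDA: An improved dynamic regret algorithm for adaptive non-stationary dueling bandits. *AISTATS*, 2023.
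- A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- A. Saha and S. Gupta. Optimal and efficient dynamic regret algorithms for non-stationary dueling bandits. *ICML*, 2022.
- A. Saha, T. Koren and Y. Mansour. Adversarial dueling bandits. *ICML*, 2021.
- J. Suk and A. Agarwal. When can we track significant preference shifts in dueling bandits? *NeurIPS*, 2023.
- J. Suk and A. Agarwal. Non-stationary dueling bandits under a weighted Borda criterion. arXiv:2403.12950, 2024.
- J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
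- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.
- L. J. Wei and S. Durham. The randomized play-the-winner rule in medical trials. *JASA*, 1978.
- M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. arXiv:2212.00884, 2022.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
- J. Zimmert and Y. Seldin. Factored bandits. *NeurIPS*, 2018.

## A Proofs of the Lower Bounds

### A.1 One Winner Phase

Split the arms into $k=\lfloor K/2\rfloor\ge2$ *good* arms and $k'=K-k$ *bad* arms. In the *null* matrix, a good arm beats a bad arm with probability $3/4$, and duels within a group are fair. The null weight is the point mass on a fixed bad arm $j_0$. Under the null, every duel involving a bad arm costs at least $1/8$.

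Fix $\Delta\le1/8$. A *bump* at $(a,j)$, for $a$ good and $j$ bad, raises $P(a,j)$ by $\Delta$, lowers $P(j,a)$ by $\Delta$, and puts the weight on $j$. Arm $a$ is a GIC winner with or without the bump. With the bump, every other arm has gap at least $\Delta$.

Over $n$ rounds, draw $a$ uniformly among the good arms and consider three types of alternative.

1. There is a bump at $(a,j_0)$ throughout.
2. There is a bump at $(a,j)$ throughout, for a uniform bad arm $j$.
3. The rounds are cut into blocks of length at most $h$, where $h\Delta^2\le1/12$. Independently in each block, with probability $3/4$ there is a bump at $(a,j)$ for a fresh uniform bad arm $j$. Otherwise the block is null.

**Lemma 7.** *Fix an algorithm, and let $N$ be its expected number of duels involving a bad arm under the null. If $\Delta^2N\le c_0K^d$, then its expected regret under the alternative of type $d$ is at least $\Delta n/8$.*

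*Proof.* Let $\mathbb P_0$ be the null law of the history. Let $\mathbb P_a$ be its alternative law given $a$, averaged over the other hidden draws. Let $N_a$ be the null expected number of duels between $a$ and a bad arm, so that $\sum_aN_a\le N$. We claim

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le C\Delta^2N_a/K^{d-1}.\tag{3}$$

For $d=1$ this is the chain rule. For $d=2$ it follows from the chain rule and convexity of KL.

For $d=3$, the likelihood ratio $d\mathbb P_a/d\mathbb P_0$ is a product over blocks of factors

$$\mathcal L=\frac14+\frac3{4k'}\sum_{j\text{ bad}}L_j.$$

Here $L_j$ is the likelihood ratio, bump against null, of the outcomes of duels between $a$ and $j$ in that block.

Under $\mathbb P_0$, the running values $L_{j,t}$ are martingales starting at $1$. They are orthogonal, since no round moves two of them. A duel between $a$ and $j$ multiplies $L_{j,t}$ by a factor with mean $1$ and variance $v=16\Delta^2/3$.

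Let $\pi_{j,t}$ be the null probability of such a duel at round $t$, and put $r_t=\mathbb E_0(L_{j,t}-1)^2$. Since $L^2\le2(L-1)^2+2$,

$$r_t\le(1+2v)r_{t-1}+2v\pi_{j,t}.$$

As $2vh\le1$, this gives $\mathbb E_0(L_j-1)^2\le6v\sum_t\pi_{j,t}$. For $y\ge1/4$ we have $-\ln y\le-(y-1)+4(y-1)^2$. Hence

$$\mathbb E_0[-\ln\mathcal L]\le\frac{4}{k'^2}\sum_j\mathbb E_0(L_j-1)^2\le\frac{24v}{k'^2}\sum_{j,t}\pi_{j,t}.$$

Summing over blocks proves (3).

By (3), Pinsker's inequality and Jensen's inequality, the average over $a$ of $\mathrm{TV}(\mathbb P_0,\mathbb P_a)$ is at most $1/8$ when $c_0$ is small enough. Under the alternative, it follows that $\mathbb P(i_t=a)\le1/k+1/8\le5/8$. So with probability at least $3/4-5/8=1/8$, a bump is present at round $t$ and $i_t\ne a$. The same holds for $j_t$. Summing over $t$ finishes the proof. ∎

### A.2 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Mix the null and the type-$d$ alternative with equal probabilities, and suppose $\Delta^3n\le K^d$. Either Lemma 7 applies, or the null regret is at least

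$$N/8>c_0K^d/(8\Delta^2)\ge c_0\Delta n/8.$$

In both cases the mixture forces regret $\Omega(\Delta n)$.

Concatenate $L$ independent copies, each of length $n=\lfloor T/L\rfloor$. In any leftover rounds, repeat the final matrix and weight. The bound applies to each copy conditionally on the earlier ones. Some deterministic realization therefore forces regret $\Omega(\Delta T)$, and it has at most $L$ winner phases. We make three choices.

- **Type 1.** Take $L=S$ and $\Delta=\frac18\min\{1,(K/n)^{1/3}\}$. The weight is constant. The regret is $\Omega(\min\{T,(KS)^{1/3}T^{2/3}\})$.
- **Type 2.** Take $L=\min\{M,S\}$ and $\Delta=\frac18\min\{1,(K^2/n)^{1/3}\}$. There are at most $L$ pieces. The regret is $\Omega(\min\{T,(K^2L)^{1/3}T^{2/3}\})$.
- **Type 3, for $M\ge S$.** Take $L=S$ and at most $\lfloor M/S\rfloor$ blocks per copy, with $h=\lceil n/\lfloor M/S\rfloor\rceil\le3T/M$. Set $\Delta=\frac18\min\{\sqrt{M/T},(K^3/n)^{1/3}\}$, so that $h\Delta^2\le3/64$. The regret is $\Omega(\min\{\sqrt{MT},KS^{1/3}T^{2/3}\})$.

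For $M\le S$, types 1 and 2 give the claimed bound. For $M\ge S$, types 2 and 3 give it. ∎

*Proof of Theorem 3.* Take $n=T$. The hypothesis gives $N\le8R_0$. Apply Lemma 7 with $d=3$, $h=\lceil T/M\rceil$, and $\Delta$ a sufficiently small constant multiple of $\min\{\sqrt{M/T},\sqrt{K^3/R_0}\}$. ∎

### A.3 The Rotating Instance

Let $M\le k^3$, $h=\lceil T/M\rceil$ and $\Delta=\frac18\min\{1,(K^2/h)^{1/3}\}$. Fix a good arm $a$, and move its bump cyclically through $k$ bad arms, one step every $h$ rounds.

Any interval has length $\ell\le k^3h$. For any fixed weight, a good arm's regret on that interval is at most

$$\Delta\min\{\ell,h+\ell/k\}\le2\Delta h^{1/3}\ell^{2/3}\le\tfrac14K^{2/3}\ell^{2/3}.$$

For $\ell\ge2$, this is below the threshold of Section 6. Under the moving weight, however, any algorithm that plays all good arms equally often in expectation has regret at least $\Delta T/2$.

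## B Regret Analysis Preliminaries and Estimation Bounds

Call an audit *accurate* if $\hat d_I$ is within $\theta\sqrt{|I|}$ of its mean. Call a survey or probe *accurate* if

$$\Big|\sum_{t\in W}\big(\hat b_t(a_t)-b_t(a_t,\mu)\big)\Big|\le e_W$$

for each constant arm sequence $(a_t)$ and for $a_t=u_t$.

**Lemma 8.**

*(a) An audit, survey or probe is completed and inaccurate with probability at most $2(K+1)e^{-\lambda}$.*

*(b) A sum of independent Bernoulli variables with mean $\nu$ exceeds $2\nu+\lambda$ with probability at most $e^{-\lambda}$.*

*(c) Consider at most $T$ adapted events, with conditional probabilities $q_i$ given the past. With probability at least $1-Te^{-\lambda}$, we have $\sum q_i\le\lambda$ over every range of consecutive indices in which none of the events occurs.*

*Proof.* (a) Audit increments lie in $[-6\Lambda,6\Lambda]$, so Hoeffding's inequality applies.

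For surveys and probes we use Freedman's inequality (1975). It states that a martingale with increments at most $R$ and total conditional variance at most $V$ exceeds $\sqrt{2V\lambda}+2R\lambda/3$ with probability at most $e^{-\lambda}$. For either sign we may take $R=3\Lambda K/\gamma$ and $V=R|W|$. Since $K/\gamma\le|W|$, the resulting deviation is at most $e_W$.

(b) The sum $Y$ satisfies $\mathbb Ee^Y\le e^{(e-1)\nu}$. Apply Markov's inequality.

(c) From any starting index, $\prod_i e^{q_i}\mathbf 1\{\text{event }i\text{ fails}\}$ is a nonnegative supermartingale. Apply the maximal inequality and a union bound over starting indices. ∎

**Lemma 9 (Splitting).** *Let $J\subseteq[T]$ be an interval, let $h_0\in[1,T]$, and let $\mathcal F$ be a family of dyadic subintervals of $J$ containing no singleton. Then $J$ has a partition into dyadic intervals of length at most $h_0$, none in $\mathcal F$. Each part is either a* root *or one half of a member of $\mathcal F$. For $\alpha\in\{1/2,2/3\}$, the roots satisfy*

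$$\sum_{\text{roots}}|I|^\alpha\le C\big(|J|^\alpha+|J|h_0^{\alpha-1}\big).$$

*Proof.* Define the roots as the maximal dyadic subintervals of $J$ of length at most $h_0$. They partition $J$. There are at most $2|J|/h_0$ of the largest permitted length and at most two of each smaller length, which gives the bound. Now repeatedly bisect any part that lies in $\mathcal F$. ∎

Finally, suppose an interval $E$ is partitioned into intervals $E_i$. Each $E_i$ cuts at most two pieces, so

$$\sum_i\Psi(E_i)\le\Psi(E)+2\sum_i|E_i|^{1/2}.\tag{4}$$

## C Dynamic Regret Analysis for Frequently Changing Weights

Fix a winner partition. If $B\ge K^2$ and no $\mu$ is given, an approximate winner partition is also allowed.

**Proposition 10.** *Fix $Z\ge1$. With probability at least $1-T^{-5}$, Algorithm 1 satisfies the following on every initial interval $E$ of its run.*

*(i) The number of rounds of $E$ used by audits and surveys is $\lesssim B^{1/3}H(E)$.*

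*(ii) If $B\ge K^2$, then for every $\mathbf w$,*

$$\sum_{t\in E}\delta_t^{w_t}(u_t)\lesssim B^{1/3}H(E)+\Psi(E).$$

*(iii) If $\mu$ is given, then for every $\mathbf w$ with $w_t\le Z\mu$ coordinatewise,*

$$\sum_{t\in E}\delta_t^{w_t}(u_t)\lesssim\big(B^{1/3}+ZK^{1/2}B^{-1/6}\big)H(E).$$

Theorem 4 follows, because each round costs at most $1$. For part (b), take $Z=K$, which permits every weight when $\mu$ is uniform.

To prove the proposition, we condition on the start of each episode and apply the probability bounds below to its fresh randomness. A union bound over episodes, windows, lengths, arms and starting indices involves fewer than $T^{15}$ terms, each at most $e^{-\lambda}=T^{-20}$. We work on the event that all these bounds hold. In particular, all completed experiments are accurate.

### C.1 Episodes Align with Phases

An episode that starts in a phase $\Phi$ does not evict $a_\Phi$ during $\Phi$. For an exact winner, this follows directly from accuracy.

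For an approximate winner, let $I\subseteq\Phi$ be $W$-short. Each $t\in I$ has local index at least $|W|$, so $t-\min\Phi\ge|W|-1\ge|W|/2$. By (2) and $B\ge K^2$, for all $a,j$,

$$\sum_{t\in I}\delta_t^j(a,a_\Phi)\le2\gamma_W|I|\le2\sqrt{|I|}\le\theta\sqrt{|I|}.$$

So no accurate audit on $I$ succeeds against $a_\Phi$.

Consequently, at most one episode starts in each phase, and each phase meets at most two episodes.

### C.2 The Urn Argument

An arm *survives* $W$ if it is still a candidate of the episode after the last round of $W$.

**Lemma 11.** *Let $W$ be active and let $u$ survive $W$. For every arm $a$, the number of $W$-short intervals $I$ with*

$$\max_j\sum_{t\in I}\delta_t^j(a,u)>6\theta\sqrt{|I|}\tag{5}$$

*is $\lesssim K^2/\gamma_W$.*

*Proof.* It suffices to treat one length $h$. Write $\gamma=\gamma_W$. Audits of length $h$ do not overlap, so the successful ones in an episode have distinct defendants. Since $u$ survives, at most $K-1$ of them occur by the end of $W$. The urn therefore has at most $2K$ balls, of which at most $K$ are labelled $a$.

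Say that $c$ *beats* $c'$ on $I$, with witness $j$, if $\sum_{t\in I}\delta_t^j(c,c')>3\theta\sqrt{|I|}$. An accurate audit of this triple succeeds. Among the candidates at the start of $I$, let $\alpha_I$ be the fraction that $a$ beats on $I$, and let $\beta_I$ be the fraction that beat $u$ on $I$.

For every arm $c$ we have $\delta_t^j(a,u)=\delta_t^j(a,c)+\delta_t^j(c,u)$. So (5) implies $\alpha_I+\beta_I\ge1$. It remains to sum $\alpha_I$ and $\beta_I$ over the $W$-short intervals of length $h$.

*The sum of $\beta_I$.* Consider the event that $W$ requests $I$, the defendant is $u$, and the challenger beats $u$ with the judge as witness. Its conditional probability is at least $\gamma\beta_I/(2K^2)$. It never occurs, because $u$ survives. By Lemma 8(c),

$$\sum_I\beta_I\le2\lambda K^2/\gamma.$$

*The sum of $\alpha_I$.* Consider the event that $W$ requests $I$, the challenger is $a$, and $a$ beats the defendant with the judge as witness. If $a$ has $n$ balls at the start of $I$, its conditional probability is at least $\gamma n\alpha_I/(4K^2)$.

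Each occurrence gives $a$ another ball. The intervals at whose start $a$ has exactly $n$ balls are consecutive, and the event can occur only on the last of them. By Lemma 8(c), their conditional probabilities sum to at most $\lambda+1$. Therefore

$$\sum_I\alpha_I\le\frac{4(\lambda+1)K^2}{\gamma}\sum_{n=1}^K\frac1n.\qquad∎$$

### C.3 Regret on an Active Window

We treat (ii) and (iii) together. For (ii), set $(A,\rho)=(B^{1/3},1)$. For (iii), set $(A,\rho)=(B^{1/3}+ZK^{1/2}B^{-1/6},0)$. Call the weight sequences covered by the respective statement *allowed*.

We claim that there is a deterministic $\Gamma\ge1$, with $\Gamma\lesssim1$, for which the following holds. If $u$ survives an active window $W$ contained in a phase $\Phi$, then

$$\sum_{t\in W}\delta_t^{w_t}(a_\Phi,u)\le\Gamma\big(A|W|^{2/3}+\rho\Psi(W)\big)\quad\text{for all allowed }\mathbf w.\tag{6}$$

For (ii), let $\mathcal F$ be the family of $W$-short intervals satisfying (5) with $a=a_\Phi$. It contains no singleton. For each piece $J$, apply Lemma 9 to $J\cap W$ with $h_0=\gamma_W^{-2}$.

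On each resulting part $I$, the weight is constant and (5) fails. So $I$ contributes at most $6\theta\sqrt{|I|}$. At most $2|\mathcal F|$ parts are not roots, and each has $\sqrt{|I|}\le1/\gamma_W$. By Lemma 11, the left side of (6) is

$$\lesssim\Psi(W)+\gamma_W|W|+K^2/\gamma_W^2.$$

This proves (6), since $K^2/\gamma_W^2\le B/\gamma_W^2=\gamma_W|W|=B^{1/3}|W|^{2/3}$.

For (iii), arm $u$ passed an accurate survey, so

$$\sum_{t\in W}\delta_t^\mu(u)\le4e_W=4\theta K^{1/2}B^{-1/6}|W|^{2/3}.$$

All $\delta_t^j(u)$ are nonnegative by GIC. Hence $\delta_t^{w_t}(u)\le Z\delta_t^\mu(u)$, and (6) follows.

### C.4 Regret of a Surviving Arm

Fix an episode and an arm $u$. Call a dyadic interval inside a phase *bad* if (6) fails on it. Badness depends only on $u$, the preferences and the episode's start time. A bad $W$ has $|W|\ge B$, since otherwise $|W|\le A|W|^{2/3}$.

Suppose $u$ survives the first $n$ rounds of the episode, and call this interval $D$. By Section C.3, no bad window in $D$ was active.

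Each such window is activated independently, with probability at least $(|W|/n)^{2/3}$. If these probabilities sum to more than $\lambda$, the chance that none is activated is at most $e^{-\lambda}$. After a union bound over $u$ and $n$, we thus have

$$\sum_{\text{bad }W\subseteq D}|W|^{2/3}\le\lambda n^{2/3}\le\lambda H(D).$$

Apply Lemma 9 to each nonempty $\Phi\cap D$, with $h_0=|\Phi\cap D|$ and the family of bad windows. This partitions $D$ into windows satisfying (6), with $\sum|W|^{2/3}\lesssim H(D)$. Sum (6) over them and use (4).

For an approximate winner partition, also add the regret of the arms $a_\Phi$. By (2), this is at most $CK^{2/3}H(D)\le CA\,H(D)$. We obtain

$$\sum_{t\in D}\delta_t^{w_t}(u)\lesssim A\,H(D)+\rho\Psi(D)\quad\text{for all allowed }\mathbf w.\tag{7}$$

### C.5 Summing Regret over Episodes

**Incumbents.** Evictions within an episode are independent of its random ordering. List the arms as $c_1,\dots,c_K$ from last evicted to first evicted, putting arms that are never evicted first and breaking ties by index.

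Every candidate set is an initial segment of this list. So $c_i$ can be an incumbent only if it precedes $c_1,\dots,c_{i-1}$ in the random ordering. These events are independent and have probabilities $1/i$. By Lemma 8(b), an episode has $O(\lambda)$ incumbents.

Apply (7) to each incumbent, up to the round before its last round as incumbent in $E$. That last round costs at most $1$. Since gaps are nonnegative, the incumbents' regret on the part $E_\ell$ of episode $\ell$ lying in $E$ is $\lesssim A\,H(E_\ell)+\rho\Psi(E_\ell)$.

By Section C.1, $\sum_\ell H(E_\ell)\le2H(E)$. Together with (4), this proves (ii) and (iii).

**Experiments.** By Lemma 8(b), an active $W$ marks at most $2\gamma_W|W|+\lambda$ rounds. It also requests at most $2\gamma_W|W|/h+\lambda$ intervals of each length $h\le\gamma_W^{-2}$. Since $\gamma_W^{-2}\le\gamma_W|W|$, it accounts for $\lesssim B^{1/3}|W|^{2/3}$ rounds.

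By the same lemma, at most $6(n/h)^{1/3}+\lambda$ active windows of length $h\le n$ start in the first $n$ rounds of an episode. Summing over dyadic $h$ gives $\lesssim B^{1/3}n^{2/3}$ rounds. Summing over episodes proves (i). ∎

### C.6 Proof of Corollary 5

Cut $[T]$ after every $h$ rounds and whenever the incumbent changes. By Sections C.1 and C.5, this gives $\lesssim T/h+S_{\rm approx}$ intervals. On each interval, let $w_t'$ be the point mass maximizing the incumbent's gap at the interval's first round.

Each gap $\delta_t^j(u)$ moves by at most twice the variation of the preferences. Therefore

$$\sum_t\max_j\delta_t^j(u_t)\le\sum_t\delta_t^{w_t'}(u_t)+4hV_T.$$

Proposition 10(ii) holds for all sequences at once, so it applies to $\mathbf w'$. Together with (i), it gives

$$\sup_{\mathbf w}\mathrm{Regret}(\mathbf w)\lesssim(K^2S_{\rm approx})^{1/3}T^{2/3}+T/\sqrt h+hV_T.$$

Take $h=\lceil(T/(1+V_T))^{2/3}\rceil$. ∎

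## D Dynamic Regret Analysis for Rarely Changing Weights

We prove Theorem 6. Put

$$\kappa\doteq K^{1/3}m^{2/3},\qquad U\doteq(KS+K^2M)^{1/3}T^{2/3}.$$

Then $\kappa p_W=K^{1/3}|W|^{2/3}$ and $\kappa KM=K^{1/3}Tm^{-1/3}\le U$. Let $x_t$ and $\mu_t$ be the values in force during round $t$.

Given the history at its start, each run of Algorithm 1 is an initial part of a stand-alone run, because it ignores probe outcomes. So with probability at least $1-2T^{-4}$, Proposition 10 with $Z=1$ holds for every run and every probe is accurate. There are at most $2T$ probes. The complementary event thus contributes $O(1)$ to each expectation below, and we omit it.

We use the following observation twice.

**Fact 12.** *The event that $W$ is probed with arm $j$ has probability $p_W/K$ and is independent of $(u_t,x_t)_{t\in W}$.*

This holds because the probe uses a slot that is otherwise idle, and it affects nothing else until $W$ has ended.

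### D.1 Bounding the Number of Updates

Let $X$ be the sum, over accepted alarms, of the value $x^j$ just before it is doubled. Put $y\doteq K\,\mathbb E[X]$.

Since $x^j\ge1/K$, there are at most $KX$ accepted alarms. The norm $\|x\|_1$ starts at $1$ and never falls below $1$. Its increases total $X$, and each halving reduces it by more than $1$. So there are at most $X$ halvings.

The restarts and the winner phases together cut $[T]$ into at most $S+KX$ intervals. Apply Proposition 10(iii) to each run, with $B=K$. By concavity,

$$\mathbb E\sum_t\delta_t^{\mu_t}(u_t)\lesssim K^{1/3}(S+y)^{1/3}T^{2/3}.\tag{8}$$

Now consider an accepted alarm for $j$ from a window $W$. Accuracy gives $\sum_{t\in W}\delta_t^j(u_t)>e_W\ge\kappa p_W$. By the acceptance rule, $x^j$ has not increased since $W$ began. Its value just before doubling is therefore at most

$$\min_{t\in W}x_t^j\le\frac1{\kappa p_W}\sum_{t\in W}x_t^j\,\delta_t^j(u_t).$$

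Sum the nonnegative right side over all probed pairs $(W,j)$, and take expectations using Fact 12. Each round lies in at most $\Lambda$ windows, and $x_t\le4\mu_t$. Hence

$$\kappa y\lesssim\mathbb E\sum_t\delta_t^{\mu_t}(u_t).\tag{9}$$

Together, (8) and (9) give $y\lesssim(KM)^{2/3}(S+y)^{1/3}$. If $y>S$, this implies $y\lesssim KM$. In either case $y\lesssim S+KM$, and so

$$\kappa y\lesssim K^{1/3}(S+y)^{1/3}T^{2/3}\lesssim U.\tag{10}$$

### D.2 Bounding the Regret of Exploration

By Proposition 10(i) and (10), audits and surveys use $\lesssim K^{1/3}(S+y)^{1/3}T^{2/3}\lesssim U$ rounds in expectation. The expected number of rounds used by probes is at most

$$\sum_{\text{dyadic }h\le m}\frac Th\Big(\frac hm\Big)^{2/3}K^{1/3}h^{2/3}\le CK^{1/3}Tm^{-1/3}\le CU.$$

### D.3 Bounding the Regret of the Incumbents

The algorithm does not depend on $\mathbf w$, and expected regret is linear in the weight of each piece. We may therefore assume that each piece $J$ carries the point mass on some arm $j_J$. Intersecting pieces with phases gives at most $S+M$ *cells*.

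Call a dyadic $W$ *costly* if it lies in a cell of some piece $J$, has $|W|\le m$, and satisfies

$$\sum_{t\in W}\delta_t^{j_J}(u_t)>5\theta K^{1/3}|W|^{2/3}.$$

A costly window has $|W|\ge K$. Apply Lemma 9 to each cell, with $h_0=m$ and the family of costly windows. This gives

$$\sum_t\delta_t^{w_t}(u_t)\lesssim K^{1/3}(S+M)^{1/3}T^{2/3}+K^{1/3}Tm^{-1/3}+\kappa\sum_{W\text{ costly}}p_W.\tag{11}$$

The first two terms are each at most $U$.

Let $Y$ count the costly windows that are probed with the arm $j_J$ of their own piece. By Fact 12,

$$\mathbb E\sum_{W\text{ costly}}p_W=K\,\mathbb E[Y].$$

Each window counted by $Y$ raises an alarm, because its winner is fixed and its probe is accurate. We bound the number of these alarms one piece $J$ at a time.

- Each such alarm is either accepted, or its window contains a round at whose end another alarm for $j_J$ was accepted. A round lies in at most $\Lambda$ windows. So there are at most $\Lambda$ such alarms per doubling of $x^{j_J}$ during $J$.
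- Between rounds, $x^{j_J}\in[1/K,4]$, and a halving divides it by at most $2$. So the number of its doublings during $J$ is at most $\log_2(4K)$ plus the number of halvings during $J$.

Summing over pieces gives $Y\le\Lambda\big(X+M\log_2(4K)\big)$. By (10), the expectation of the last term of (11) is

$$\lesssim\kappa y+\kappa KM\lesssim U.$$

Together with Section D.2, this proves Theorem 6. ∎

## E Additional Related Work

**Dueling Bandits.** Borda regret was studied by Saha, Koren and Mansour (2021), and its dynamic version by Saha and Gupta (2022). Adaptive Condorcet guarantees appear in Kleine Buening and Saha (2023) and Suk and Agarwal (2023). The identifiability condition goes back to Zimmert and Seldin (2018).

The closest work is Suk and Agarwal (2024), which supplies the model and the notion of an approximate winner. An uncompiled passage in their arXiv source records a bound with prefactor $K^{5/3}$ for arbitrary weight sequences, obtained by summing over point masses. Theorem 1 shows that the optimal prefactor for that case, in terms of $S$, is $K$.

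Multi-objective bandits (for example, Xu and Klabjan, 2022) also evaluate arms along several coordinates, but there the learner observes the whole reward vector of the chosen arm.

**Lower Bound Techniques.** The construction with good and bad arms is due to Saha, Koren and Mansour (2021). The alternatives of types 1 and 2 follow Suk and Agarwal (2024) and are reproved here for completeness. The alternative of type 3 is new. Its analysis is a sequential form of the second-moment method for mixtures (Ingster and Suslina, 2003).

**Algorithmic Techniques.** Episodes and randomly scheduled windows come from Auer, Gajane and Ortner (2019), Wei and Luo (2021) and Suk and Kpotufe (2022). Section C.4 is a dyadic version of the last paper's bad-segment argument. Dyadic covers are standard in adaptive online learning (Daniely, Gonen and Shalev-Shwartz, 2015), and Section C.5 uses the classical count of records in a random permutation.

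Urns reinforced by success are familiar from clinical trial design (Wei and Durham, 1978). Multiplicative updates with a floor go back to Littlestone and Warmuth (1994). Zhang (2026) uses dyadic subroutines to find local evidence of regret and retune a learning rate. The probes here use similar evidence to learn a reference weight.
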